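# On the Power of Input-Dependent Smoothing against Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a prediction by voting over noisy copies of the input. Adapting the noise to the input is attractive, but the naive version is unsound, and it has remained unclear how much a sound version can gain. We answer this question for $\ell_0$ attacks on $d$ binary features. The guarantee of randomized ablation holds for input-dependent masks exactly when the features are missing at random. With such masks, nine calls to the base classifier can certify a radius $\Omega(d/\log d)$ on a task where every input-independent noise needs $2^{\Omega(r)}$ calls to certify radius $r$. More generally, if input-dependent masks certify radius $d/k$ with constant margin, the radius that input-independent noise can guarantee is $d\,2^{-\Theta(k)}$. Such gains require dependent features. Under a product distribution, all labels but one are certified at radius $r$ and margin $\varepsilon$ with probability at most $2e^{-\Omega(\varepsilon r/\log d)}$, which is optimal up to the logarithm.

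## 1 Introduction

Classifiers used in security-sensitive settings must withstand attackers who change a few features of the input. Randomized smoothing (Lécuyer et al., 2019; Cohen et al., 2019) gives provable protection without any analysis of the classifier's internals. One perturbs the input at random, applies a base classifier and takes a vote. For sparse attacks, a standard perturbation is randomized ablation (Levine and Feizi, 2020), which shows the base classifier a random subset of the features. An attack can only affect the votes whose subset contains a modified feature.

The noise is usually the same for all inputs, although the relevant features vary from one input to another. Several works therefore adapt it to the input (Alfarra et al., 2022; Lyu et al., 2024; Huang et al., 2025). This lets the attacker steer the noise. Súkeník et al. (2022) showed that the usual certificate then becomes invalid, and that in high dimension a valid one forces a Gaussian noise level to vary very slowly. This line of work leaves a basic question open. *Which input-dependent schemes can be certified, and how much can they gain over the best input-independent noise, paired with the best base classifier?*

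### 1.1 Contributions

We settle this question for ablation under $\ell_0$ attacks on binary features.

**1. Identifying the sound input-dependent masks.** In Section 3, we show that the ablation guarantee holds for all base classifiers if and only if the probability of a mask depends only on the values it keeps. The exact certificate can then be estimated at the observed input alone, even when the masking policy is a black box.

**2. Determining the worst-case gain.** In Section 4, we prove an exponential separation from all input-independent schemes. These include arbitrarily correlated bit flips, Gaussian noise and every fixed distribution of masks. A simulation in the other direction matches the separation up to the constant in the exponent.

**3. Bounding the gain for independent features.** In Section 5, we prove that under a product distribution, a scheme that certifies two labels with constant probability has radius times margin $O(\log d)$. This holds for masks of any size and for any number of adaptive rounds.

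### 1.2 Closely related work

Certificates against sparse attacks are known for ablation (Levine and Feizi, 2020; Jia et al., 2022), random flips (Lee et al., 2019) and feature partitions (Hammoudeh and Lowd, 2024). Their tightness results concern a given noise. For $\ell_\infty$ attacks, Blum et al. (2020) prove limitations of arbitrary fixed noise distributions.

Among input-dependent methods, Alfarra et al. (2022) restore soundness by memorizing past certificates. Lyu et al. (2024) compose adaptive Gaussian steps against $\ell_\infty$ attacks, and Huang et al. (2025) vary the deletion rate against edit attacks. We know of no earlier characterization of sound masks, and of no separation from all input-independent schemes.

Our condition on masks is missingness at random (Rubin, 1976). Robins and Gill (1997) observed that sequential procedures satisfy it, and Oosterhuis et al. (2024) use it to define leakage-free feature selection. Under this condition, a mask that hides the difference between two inputs is equally likely under both. Roburin et al. (2026) use this identity for whole records to amplify differential privacy. Theorem 3.1 uses it for sets of features.

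The task in Theorem 4.1 is a form of bounded-storage encryption (Maurer, 1992; Lu, 2004), and Lemma C.2 is an extractor argument in that tradition. The new step shows, by hypercontractivity, that a certificate can rely only on high-entropy noise. Theorem 4.3 adapts two ideas of Katz and Trevisan (2000): discarding frequently read coordinates and guessing the answers to adaptive queries.

For fixed masks and independent features, votes concentrate by the read-$k$ bound of Gavinsky et al. (2015), which does not cover adaptive reading. Our Lemma A.2 is related to the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

## 2 Smoothing with input-dependent masks

**Preliminary notations.** Inputs lie in $\{0,1\}^d$ and labels in $[q]=\{1,\dots,q\}$, with $q\ge2$. We write $\oplus$ for addition modulo 2, $|z|$ for the Hamming weight of $z$, and $x_M$ for the restriction of $x$ to $M\subseteq[d]$. Let $\Delta(x,x')=\{i:x_i\ne x'_i\}$. The ball of radius $r$ around $x$ consists of the $x'$ with $|\Delta(x,x')|\le r$. A *task* is the law of a labelled input $(X,Y)$.

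### 2.1 Smoothing schemes

A *scheme* is a pair $(K,h)$. The channel $K$ assigns to each input $x$ a distribution $K_x$ over *views*. The base classifier $h$ maps a view $v$ to a probability vector $(h_y(v))_{y\in[q]}$, and a call to $h$ returns a label drawn from this vector. The vote for $y$ is
$$f_y(x)=\mathbb E_{V\sim K_x}\,h_y(V).$$

**Definition 2.1.** A scheme is *input-independent* if its view is $(x\oplus Z,W)$, where the joint law of the noise $Z\in\{0,1\}^d$ and the side information $W$ does not depend on $x$.

This joint law is arbitrary and may be tailored to the task. Gaussian noise on $\pm1$ features is included: $Z$ records the sign changes and $W$ the absolute values.

### 2.2 Mask processes

An *ablation scheme* draws a set $M\subseteq[d]$ of kept features with probability $p(M\mid x)$. Its view is $(M,x_M)$.

**Definition 2.2.** An ablation scheme has *fixed masks* if $p(M\mid x)$ does not depend on $x$. It is *ignorable* if $p(M\mid x)=p(M\mid x')$ whenever $x_M=x'_M$.

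Fixed masks fall under Definition 2.1, by taking $W=M$ and letting $Z$ be zero on $M$ and uniform elsewhere.

Any policy that reads features one after another and keeps everything it reads is ignorable. Indeed, for a given random seed, a run on $x$ that ends with $M$ is also the run on any $x'$ that agrees with $x$ on $M$.

### 2.3 What sampling can certify

To compare different noises, we need a definition that is not tied to one certificate formula. Say that a base classifier $h'$ is *$\varepsilon$-close to $h$ at $x$* if
$$\mathbb E_{V\sim K_x}\,\mathrm{TV}\big(h(V),h'(V)\big)\le\varepsilon .$$

**Definition 2.3.** Let $\varepsilon\in[0,1/2)$. An input $x$ is *$(r,\varepsilon)$-certified with label $y$* if every $h'$ that is $\varepsilon$-close to $h$ at $x$ gives $y$ a vote above $1/2$ throughout the ball of radius $r$ around $x$. The *$(r,\varepsilon)$-certified accuracy* on a task is the probability that $X$ is $(r,\varepsilon)$-certified with label $Y$.

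We call $\varepsilon$ the *margin*. The definition is a necessary condition for Monte Carlo certification, in the following sense.

A *certifier with $N$ calls* knows $K$, $x$ and $r$. It observes $N$ independent views drawn from $K_x$, together with the labels returned on them. It either abstains or announces a label $y$, thereby claiming that $f_y>1/2$ throughout the ball. It has *level* $\alpha$ if, for every base classifier, it makes a false claim with probability at most $\alpha$.

**Proposition 2.4.** *If $x$ is not $(r,\varepsilon)$-certified with label $y$, then a certifier with $N$ calls and level $\alpha$ announces $y$ with probability at most $\alpha+N\varepsilon$.*

## 3 Certificates for generic input-dependent masks

For an ablation scheme and a set $S\subseteq[d]$, define the vote that avoids $S$ by
$$F_y(x;S)=\sum_{M:\,M\cap S=\emptyset}p(M\mid x)\,h_y(M,x_M).$$

**Theorem 3.1.** *A mask process is ignorable if and only if, for all base classifiers, labels $y$ and inputs $x,x'$,*
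$$f_y(x')\ \ge\ f_y(x)-\mathbb P_{M\sim p(\cdot\mid x)}\big[M\cap\Delta(x,x')\ne\emptyset\big]. \tag{1}$$
*For an ignorable scheme, $x$ is $(r,\varepsilon)$-certified with label $y$ if and only if*
$$\min_{|S|\le r}F_y(x;S)>\tfrac12+\varepsilon . \tag{2}$$

Inequality (1) is the guarantee behind randomized ablation. The theorem identifies all the masks for which it holds.

Condition (2) involves the mask process only at $x$. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}(r\log d+\log(q/\alpha)))$ draws estimate all the quantities in (2) within $\varepsilon/2$, with probability $1-\alpha$. One can also bound the minimum from below without a search, by subtracting from $f_y(x)$ the $r$ largest probabilities of keeping a feature.

## 4 The gain over input-independent smoothing

### 4.1 An exponential separation

**Theorem 4.1.** *For every $b\ge1$ there is an $m_0$ with the following property. Let $q=2^b$, $m\ge m_0$, $d\ge2^{m+1}$ and $D=\lfloor d/2^{m+1}\rfloor$. There is a task on $\{0,1\}^d$ with uniform labels such that:*

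1. *An ignorable scheme that reads features in two rounds has $\big(d/(6000\,mb),\,1/4\big)$-certified accuracy $1$.*
2. *For every integer $\rho\in[1,2^m]$ and every $\varepsilon\in(0,1/2)$, every input-independent scheme has $(\rho D,\varepsilon)$-certified accuracy at most*
$$\frac{2-\varepsilon}{q}+2\cdot2^{-3m/2}+\frac6\varepsilon\,2^{-\rho/16}.$$
3. *For the same $\rho$, every ablation scheme with fixed masks has $(\rho D,0)$-certified accuracy at most $2/q+2\cdot2^{-3m/2}+6\cdot2^{-\rho/16}$.*

The gap is widest when $D=1$.

**Corollary 4.2.** *For all large $d$ there is a task with $16$ labels on which, at level $1/16$, the following hold.*

- *An ignorable scheme and a certifier with nine calls always certify the correct label at radius $d/(24000\log_2d)$.*
- *If an input-independent scheme and a certifier with $N$ calls certify the correct label at an integer radius $r\in[1,d/4]$ with probability at least $1/2$, then $N\ge2^{r/16-9}$.*

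On this task, input-independent smoothing with polynomially many calls certifies radius $O(\log d)$. By part 3, fixed masks certify only a constant radius, even when their votes are computed exactly.

The separation also holds with two labels if all inputs must be certified. For $q=2$, $m\ge\max(m_0,8)$, $\varepsilon\ge2^{-m}$ and $\rho\ge16\log_2(48/\varepsilon^2)$, the bound in part 2 is at most $1-\varepsilon/4$.

### 4.2 A matching simulation by fixed masks

**Theorem 4.3.** *Let $2\le R\le d$ be an integer and let $\varepsilon\in(0,1/2)$. For every ignorable scheme there is an ablation scheme with fixed masks such that every input $(R,\varepsilon)$-certified by the first is $(r,1/4)$-certified by the second, with the same label, where*
$$r=\frac{\varepsilon^2R}{384}\,2^{-8d/R}.$$

Fix the margin at $1/4$, and let $k$ lie between a large constant and $\log_2d$. If ignorable masks certify radius $d/k$, then fixed masks certify radius $d\,2^{-O(k)}$ on the same inputs.

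Conversely, apply Theorem 4.1 with $b=4$, $m=\lfloor k/24000\rfloor$ and $\rho=128$. Ignorable masks certify the whole task at radius $d/k$, while no input-independent scheme certifies a quarter of it at radius $d\,2^{-\Omega(k)}$. The radius that survives the removal of input dependence is therefore $d\,2^{-\Theta(k)}$ in the worst case.

## 5 The limit for independent features

The task in Theorem 4.1 stores its label redundantly. Without dependence between features, no ablation scheme can combine a large radius with a large margin.

**Theorem 5.1.** *Let $X\in\{0,1\}^d$ have independent coordinates, and consider any ignorable scheme. Let $y$ be a label with $\mathbb E f_y(X)\le1/2$, which holds for all labels but at most one. Then, for every integer $r\ge1$ and every $\varepsilon\in(0,1/2)$,*
$$\mathbb P\big[X\text{ is }(r,\varepsilon)\text{-certified with label }y\big]\ \le\ 2\exp\Big(-\frac{\varepsilon r}{6+3\ln d}\Big).$$

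The exponent is optimal up to the logarithm. Let $X$ be uniform, $\varepsilon\le1/32$ and $n=\lceil r/\varepsilon\rceil\le d$. Keep one of the first $n$ features at random and vote for its value. By (2), a value is certified whenever it occurs more than $n/2+2\varepsilon n$ times among these features. Standard binomial tail estimates give this event probability at least $c\,e^{-C\varepsilon r}$ for each value, with absolute constants $c,C>0$.

The majority function is robust at radius of order $\sqrt d$ on most uniform inputs. By Theorem 5.1, ablation at constant margin certifies only $O(\log d)$ for this classifier or any other balanced one.

The theorem also contrasts with a result of Benjamini et al. (2005). They evaluate a balanced function while reading each bit with probability $d^{-1/2+o(1)}$, on average over a uniform input. If the reading probabilities are instead bounded separately at each typical input, Theorem 5.1 forces the bound to be $\Omega(1/\log d)$.

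## 6 Limitations & future work

Our results concern binary features and certificates of an absolute majority. The lower bounds apply to certifiers that sample at the observed input. They do not cover white-box verification, plurality certificates with more than two labels, or flip probabilities that depend on the value of the bit.

The separating task is artificial and the constants are not optimized. How much of the gain a learned masking policy recovers on real data is an empirical question. We also do not know whether the logarithm in Theorem 5.1 is necessary.

## References

- M. Alfarra, A. Bibi, P. Torr, B. Ghanem. Data dependent randomized smoothing. UAI, 2022.
- I. Benjamini, O. Schramm, D. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC, 2005.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
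- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Structures & Algorithms, 2015.
- Z. Hammoudeh, D. Lowd. Provable robustness against a union of $\ell_0$ adversarial attacks. AAAI, 2024.
- Z. Huang, N. Marchant, O. Ohrimenko, B. Rubinstein. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. NeurIPS, 2025.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.
- J. Jia, B. Wang, X. Cao, H. Liu, N. Gong. Almost tight $\ell_0$-norm certified robustness of top-$k$ predictions against adversarial perturbations. ICLR, 2022.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.
- M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
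- G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. NeurIPS, 2019.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.
- C.-J. Lu. Encryption against storage-bounded adversaries from on-line strong extractors. J. Cryptology, 2004.
- S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. NeurIPS, 2024.
- U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. J. Cryptology, 1992.
- R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- H. Oosterhuis, L. Lyu, A. Anand. Local feature selection without label or feature leakage for interpretable machine learning predictions. ICML, 2024.
- J. Robins, R. Gill. Non-response models for the analysis of non-monotone ignorable missing data. Statistics in Medicine, 1997.
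- S. Roburin, R. Pinot, E. Scornet. On the inherent privacy amplification of missing data. arXiv preprint, 2026.
- D. Rubin. Inference and missing data. Biometrika, 1976.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. ICML, 2022.

## A Tools

### A.1 Small-set expansion

**Lemma A.1.** *Let $E\in\{0,1\}^n$ have independent Bernoulli$(\eta)$ coordinates, with $0<\eta\le1/2$. If $g:\{0,1\}^n\to\mathbb R$ is supported on a fraction $\sigma$ of the cube, then*
$$\sum_zg(z)\,\mathbb E\,g(z\oplus E)\le\sigma^\eta\sum_zg(z)^2 .$$

*Proof.* Use norms under the uniform measure, and let $T_\theta$ be the noise operator. The hypercontractivity theorem states that $\|T_\theta g\|_2\le\|g\|_{1+\theta^2}$ for $\theta\in[0,1]$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality, it gives
$$\langle g,T_{1-2\eta}g\rangle=\|T_{\sqrt{1-2\eta}}\,g\|_2^2\le\|g\|_{2-2\eta}^2\le\sigma^{\eta/(1-\eta)}\|g\|_2^2\le\sigma^\eta\|g\|_2^2 .\qquad\square$$

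### A.2 An entropy bound for sums of subcubes

A subcube is a set of inputs obtained by fixing some coordinates. Let $G=\sum_Cw_C\mathbf 1_C$ be a sum over subcubes with weights $w_C\ge0$, and let $G_i$ collect the terms that fix coordinate $i$. For $X$ drawn from a product measure $\nu$, set
$$\pi_i=\mathbb E\,G_i(X),\qquad u_i(a)=\mathbb E[G_i(X)\mid X_i=a],\qquad \mathrm{Ent}_i=\mathbb E\Big[u_i(X_i)\ln\frac{u_i(X_i)}{\pi_i}\Big].$$
We set $\mathrm{Ent}_i=0$ when $\pi_i=0$. Each $\mathrm{Ent}_i$ is nonnegative by Jensen's inequality.

**Lemma A.2.** *If $G\le1$ on $\{0,1\}^d$, then $\sum_i\mathrm{Ent}_i\le1/e$. Moreover, for every $\lambda>0$ with $\lambda\ge\pi_i$,*
$$\mathbb E\big[(\min(u_i(X_i),\lambda)-\pi_i)^2\big]\le2\lambda\,\mathrm{Ent}_i .$$

*Proof.* Let $\nu'$ be the product measure with $\nu'_i(a)=\nu_i(a)u_i(a)/\pi_i$ when $\pi_i>0$, and $\nu'_i=\nu_i$ otherwise. The quantity $\nu_i(a)u_i(a)$ is the sum of $w_C\nu(C)$ over the subcubes that fix coordinate $i$ to $a$. Summing over the subcubes with $w_C\nu(C)>0$ and using $\ln t\le t/e$, we get
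$$\sum_i\mathrm{Ent}_i=\sum_Cw_C\,\nu(C)\ln\frac{\nu'(C)}{\nu(C)}\le\frac1e\sum_Cw_C\,\nu'(C)\le\frac1e\,\mathbb E_{\nu'}G\le\frac1e .$$

The second claim is trivial if $\pi_i=0$. Otherwise, let $\psi(u)=u\ln(u/\pi_i)-u+\pi_i$. We have $\psi(\pi_i)=\psi'(\pi_i)=0$ and $\psi''\ge1/\lambda$ on $(0,\lambda]$. Also, $\psi$ increases on $[\pi_i,\infty)$. Hence
$$\psi(u)\ge\psi(\min(u,\lambda))\ge\frac{(\min(u,\lambda)-\pi_i)^2}{2\lambda}.$$
The claim follows because $\mathbb E\,\psi(u_i(X_i))=\mathrm{Ent}_i$. $\square$

## B Proofs of Sections 2 and 3

### B.1 Proof of Proposition 2.4

Some $h'$ that is $\varepsilon$-close to $h$ at $x$ makes the claim for $y$ false. Under $h'$, the certifier therefore announces $y$ with probability at most $\alpha$. Its observations under $h$ and under $h'$ are at total variation distance at most $N\varepsilon$. $\square$

### B.2 Proof of Theorem 3.1

Write $\Delta=\Delta(x,x')$. A view of $x$ whose mask meets $\Delta$ cannot occur under $x'$, and conversely.

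**I) Ignorability implies (1).** A view whose mask avoids $\Delta$ has the same probability under $x$ and $x'$. Thus
$$f_y(x')\ge F_y(x;\Delta), \tag{3}$$
which implies (1).

**II) Inequality (1) implies ignorability.** Suppose $x_M=x'_M$. Let $h$ vote for $y$ exactly on $(M,x_M)$ and on the views of $x$ whose mask meets $\Delta$. Then (1) reads $p(M\mid x')\ge p(M\mid x)$. Exchanging $x$ and $x'$ gives equality.

**III) The exact certificate.** Replacing $h$ by a base classifier that is $\varepsilon$-close at $x$ changes each $F_y(x;S)$ by at most $\varepsilon$. So (2) is sufficient, by (3).

Conversely, suppose that $F=F_y(x;S)\le1/2+\varepsilon$ with $|S|\le r$. Let $x'$ be $x$ with the coordinates in $S$ flipped. Build $h'$ by moving probability from $y$ to another label as follows.

- On the views of $x'$ that meet $S$, move all of it. These views have probability zero under $x$.
- On the views of $x$ that avoid $S$, move a fraction $\min(1,\varepsilon/F)$, or nothing if $F=0$.

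Then $h'$ is $\varepsilon$-close to $h$ at $x$, and its vote for $y$ at $x'$ is $\max(F-\varepsilon,0)\le1/2$. $\square$

## C Proofs of Section 4

### C.1 Auxiliary lemmas

Let $n=2^m$ and $L=6m$. For a tuple $\kappa=(i_1,\dots,i_L)\in[n]^L$ and $z\in\{0,1\}^n$, write $\kappa\cdot z=z_{i_1}\oplus\dots\oplus z_{i_L}$.

**Lemma C.1.** *There is a list $\mathcal G$ of $4n^{13}$ tuples such that, for a uniform entry $\kappa$ of the list:*

1. *for every $U\subseteq[n]$ with $|U|\le n/12$, the tuple $\kappa$ avoids $U$ with probability at least $1/(2n)$;*
2. *for every $z$ with $n/4\le|z|\le3n/4$, we have $\mathbb E(-1)^{\kappa\cdot z}\le2n^{-6}$.*

*Proof.* Draw the entries independently and uniformly from $[n]^L$. One entry avoids $U$ with probability at least $(11/12)^{6m}\ge1/n$. It also satisfies $\mathbb E(-1)^{\kappa\cdot z}=(1-2|z|/n)^L\le n^{-6}$.

By Hoeffding's inequality, each list average deviates by more than $n^{-6}$ in the unfavourable direction with probability at most $e^{-2n}$. There are at most $2\cdot2^n$ such averages, and $2\cdot2^ne^{-2n}<1$. $\square$

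Fix such a list and let $T\le n/(72m)$. Draw *keys* $\kappa_1,\dots,\kappa_T$ in turn, each uniform among the entries of $\mathcal G$ that avoid all coordinates used by earlier keys. This is possible because $TL\le n/12$. Let $A$ be the random linear map $z\mapsto(\kappa_t\cdot z)_{t\le T}$.

**Lemma C.2.** *Let $m$ exceed an absolute constant. Let $\nu$ be a nonnegative measure on $\{0,1\}^n$, not depending on the keys, with total mass $|\nu|\le1$ and $\max_z\nu(z)\le2^{-7n/8}$. Then*
$$\mathbb E\sum_{s\in\{0,1\}^T}\Big|\nu\{z:Az=s\}-|\nu|\,2^{-T}\Big|\le n^{-3/2}.$$

*Proof.* For a nonnegative measure $\mu\le\nu$, let $\hat\mu(\kappa)=\sum_z\mu(z)(-1)^{\kappa\cdot z}$. By Hoeffding's inequality, at most $2\cdot2^ne^{-n/8}$ vectors have weight outside $[n/4,3n/4]$. Expand $\hat\mu(\kappa)^2$ over pairs $z,z'$, and split the sum according to the weight of $z\oplus z'$. For a uniform entry of $\mathcal G$, this gives
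$$\mathbb E\,\hat\mu(\kappa)^2\le2n^{-6}|\mu|^2+2^{-7n/8}\cdot2\cdot2^ne^{-n/8}\le2n^{-6}|\mu|^2+2\cdot2^{-n/20}.$$
Given the earlier keys, $\kappa_t$ is a uniform entry conditioned on an event of probability at least $1/(2n)$. So, for any $\mu\le\nu$ determined by the earlier keys,
$$\mathbb E\big[|\hat\mu(\kappa_t)|\ \big|\ \kappa_1,\dots,\kappa_{t-1}\big]\le2n^{-5/2}|\mu|+2\sqrt n\,2^{-n/40}. \tag{4}$$

For $s\in\{0,1\}^t$, let $\nu_s$ be the restriction of $\nu$ to the vectors whose first $t$ parities equal $s$. Put
$$\Gamma_t=\sum_{s\in\{0,1\}^t}\big||\nu_s|-|\nu|2^{-t}\big| .$$
For $s\in\{0,1\}^{t-1}$, the next parity splits $\nu_s$ into masses $(|\nu_s|\pm\hat\nu_s(\kappa_t))/2$. Therefore $\Gamma_0=0$ and
$$\Gamma_t\le\Gamma_{t-1}+\sum_{s\in\{0,1\}^{t-1}}|\hat\nu_s(\kappa_t)|.$$
Using (4) and $T\le n/72$, we obtain for large $n$
$$\mathbb E\,\Gamma_T\le\frac n{72}\Big(2n^{-5/2}+2\sqrt n\,2^{-n/90}\Big)\le n^{-3/2}.\qquad\square$$

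### C.2 Proof of Theorem 4.1

*Sketch of proof.* The input holds a random string and many encryptions of the label. Each encryption names the few bits of the string that decrypt it, so an adaptive mask can fetch them. For input-independent noise, we distinguish two kinds of draws. Draws of high entropy hide the label. Draws of low entropy, applied to an attacked input, give views that are rarely seen at the clean input, so a certificate cannot count their votes.

**I) The task.** Let $J=\lfloor n/(72mb)\rfloor$ and $T=Jb$. Take $m_0$ large enough that $J\ge5$ and Lemma C.2 applies. Then $J\ge n/(144mb)$.

Draw independently a uniform label $Y\in\{0,1\}^b$, a uniform *payload* $U\in\{0,1\}^n$, and the keys $\kappa_1,\dots,\kappa_T$. Let $\bar Y\in\{0,1\}^T$ consist of $J$ copies of $Y$, and set
$$s=\bar Y\oplus AU .$$
Split the pairs $(\kappa_t,s_t)$ into $J$ consecutive *records* of $b$ pairs, and let $\Omega$ be the list of records. A key is stored as its index in $\mathcal G$, so the records occupy $T(13m+3)\le n$ bits.

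The input $X=x(\Omega,U)$ consists of $D$ identical copies of $(\Omega,U)$, padded with zeros to length $d$.

**II) The ignorable scheme.** Choose one of the $D$ copies and one of its $J$ records uniformly. Read that record, then read the payload bits of that copy that its keys name. The base classifier outputs the $b$ bits $s_t\oplus\kappa_t\cdot U$, which equal $Y$.

At every input in the support, the $JD$ possible masks are pairwise disjoint. Hence $F_Y(X;S)\ge4/5$ whenever $|S|\le JD/5$. Since $D\ge d/(4n)$, we have $JD/5\ge d/(6000\,mb)$. Part 1 follows from (2).

**III) Reduction to noise on one payload.** Fix an input-independent scheme. Change notation so that $Z\in\{0,1\}^n$ is the noise on the first copy of the payload. Let $W$ collect three things:

- the original side information;
- the noise outside the payloads;
- the differences modulo 2 between $Z$ and the noise on each other copy of the payload.

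The law of $(Z,W)$ does not depend on the input. For each fixed list of records $\omega$, the view of $x(\omega,u)$ corresponds to $(u\oplus Z,W)$ under a bijection that does not depend on $u$. We may therefore write the base classifier as $h^\omega(v,w)$.

Let $\nu_w$ be the law of $Z$ given $W=w$. For $\tau\in(0,1]$ and $a\in\{0,1\}^n$, define
$$H=\{(z,w):\nu_w(z)>2^{-7n/8}\},\qquad B_a=\{(z,w):\nu_w(z\oplus a)\le\tau\,\nu_w(z)\}.$$
Let $E$ be independent of everything else, with independent Bernoulli$(\eta)$ coordinates, where $\eta=\rho/(2n)\le1/2$. The Chernoff bound gives $\mathbb P[|E|>\rho]\le e^{-\rho/6}$.

**IV) Low-entropy draws almost always lie in $B_E$.** We claim that
$$\mathbb P\big[(Z,W)\in H\setminus B_E\big]\le\tau^{-1}2^{-\rho/16}. \tag{5}$$
Fix $w$ and let
$$g(z)=\sqrt{\nu_w(z)}\ \mathbf 1\{\nu_w(z)>\tau2^{-7n/8}\}.$$
Then $\sum_zg(z)^2\le1$, and $g$ is supported on a fraction at most $2^{-n/8}/\tau$ of the cube. If $(z,w)\in H\setminus B_a$, both $z$ and $z\oplus a$ lie in this support, and
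$$\nu_w(z)\le\tau^{-1/2}g(z)\,g(z\oplus a).$$
By Lemma A.1, the probability in (5) given $W=w$ is at most $\tau^{-1/2}(2^{-n/8}/\tau)^\eta\le\tau^{-1}2^{-\rho/16}$.

**V) High-entropy draws hide the label.** Define
$$Q(\omega,u,y)=\mathbb E\big[h^\omega_y(u\oplus E\oplus Z,W)\,\mathbf 1\{(Z,W)\notin H\}\big].$$
We claim that
$$\mathbb E\,Q(\Omega,U,Y)\le1/q+n^{-3/2}. \tag{6}$$
Condition on $W=w$ and $E=a$. The vector $V=U\oplus a\oplus Z$ is uniform and independent of the triple formed by $Z$, $Y$ and the keys. The vote is a function of the keys, $V$, $w$ and
$$s=\bar Y\oplus A(V\oplus a)\oplus AZ .$$
Apply Lemma C.2 to the restriction $\nu$ of $\nu_w$ to $\{z:(z,w)\notin H\}$. At an average cost of $n^{-3/2}$, we may replace the image of $\nu$ under $A$ by $|\nu|$ times the uniform law. After this replacement, $Y$ is independent of all arguments of the base classifier. Its expected vote for $Y$ is then $1/q$, which proves (6).

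**VI) Consequence of a certificate.** Take $\tau=\varepsilon/2$. Suppose $x=x(\omega,u)$ is $(\rho D,\varepsilon)$-certified with label $y$, and let $|a|\le\rho$. The input $x(\omega,u\oplus a)$ lies in the certified ball.

Consider the views $(u\oplus a\oplus z,w)$ with $(z,w)\in B_a$. Their probability under $x$ is
$$\mathbb E_W\sum_{z:(z,W)\in B_a}\nu_W(z\oplus a)\le\varepsilon/2 . \tag{7}$$
On these views, move all the probability of $y$ to another label. On all other views, move a fraction $\varepsilon/2$ of it. The resulting base classifier is $\varepsilon$-close to $h$ at $x$. Its vote for $y$ at $x(\omega,u\oplus a)$ must exceed $1/2$, so
$$\mathbb E\big[h^\omega_y(u\oplus a\oplus Z,W)\,\mathbf 1\{(Z,W)\notin B_a\}\big]>\frac1{2-\varepsilon}.$$
Average over $a=E$ and use (5). Every certified input satisfies
$$\frac1{2-\varepsilon}\le Q(\omega,u,y)+\tau^{-1}2^{-\rho/16}+e^{-\rho/6}. \tag{8}$$
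The last two terms sum to at most $(3/\varepsilon)2^{-\rho/16}$. Since $Q\ge0$, taking expectations over the task and using (6) bounds the certified accuracy by
$$(2-\varepsilon)\Big(\frac1q+n^{-3/2}+\frac3\varepsilon\,2^{-\rho/16}\Big).$$
This proves part 2.

**VII) Fixed masks.** Represent the scheme as in Section 2.2, with uniform bits in the hidden positions. Certificates carry over to this representation. Indeed, averaging any $h'$ over those bits preserves its votes and does not increase its distance to $h$.

Each $\nu_w$ is now uniform on an affine subspace. With $\tau=1/2$, the condition $(z,w)\in B_a$ forces $\nu_w(z\oplus a)=0$, so the left side of (7) vanishes. Hence (8) holds with $\varepsilon=0$ and $\tau=1/2$, and part 3 follows from (6). $\square$

### C.3 Proof of Corollary 4.2

Take $b=4$ and $m=\lfloor\log_2d\rfloor-1$. Then $D=1$ and $n>d/4$.

For the first claim, the certifier checks that the $J$ masks at $x$ are disjoint, which needs no call. If they are, it makes nine calls and announces $y$ when all of them return $y$. It always succeeds on the task. The radius is at most $J/5$, so by (1) a false claim requires $f_y(x)\le0.7$. For any base classifier, a false claim thus has probability at most
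$$\sum_{y:\,f_y(x)\le0.7}f_y(x)^9\le0.7^8<1/16 .$$

For the second claim, set $\varepsilon=1/(16N)$. By Proposition 2.4, the $(r,\varepsilon)$-certified accuracy is at least $3/8$. For large $d$, Theorem 4.1 bounds it by $1/8+1/16+96N\,2^{-r/16}$. Thus $N\ge2^{r/16}/512$. $\square$

### C.4 Proof of Theorem 4.3

Let $s=\lfloor R/2\rfloor$ and $k=\lceil d/s\rceil$. Draw $Z$ uniformly from $\{0,1\}^d$, then draw $M\sim p(\cdot\mid Z)$. The numbers $p_i=\mathbb P[i\in M,\ |M|\le k]$ sum to at most $k$. Let $S_0$ index the $s$ largest of them, so that $p_i\le k/s$ outside $S_0$.

Call a mask *usable* if it has size at most $k$ and avoids $S_0$. For each label $c$, set
$$a_c(x)=\sum_{M\text{ usable}}p(M\mid x)\,h_c(M,x_M).$$

**I) Usable masks determine the certified label.** Let $x$ be $(R,\varepsilon)$-certified with label $y$. Let $\beta$ be the vote for $y$ at $x$ that comes from masks of size above $k$.

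Let $S_1$ consist of $s$ independent uniform coordinates. It misses a given mask of size above $k$ with probability at most $e^{-sk/d}\le1/2$. Apply (2) to $S_0\cup S_1$ and average over $S_1$ to obtain
$$a_y(x)+\beta/2>1/2+\varepsilon .$$
For $c\ne y$, we also have $a_y(x)+a_c(x)+\beta\le1$. Therefore $a_y(x)-a_c(x)>2\varepsilon$.

**II) Estimation with a fixed mask law.** Draw $J=\lceil2^{k+2}/\varepsilon^2\rceil$ independent copies $(Z^j,M_j)$ of $(Z,M)$. Keep the union $M^*$ of the usable $M_j$, whose law does not depend on $x$. From $x_{M^*}$ and these draws, compute
$$\hat a_c=\frac1J\sum_{j:\,M_j\text{ usable}}2^{|M_j|}\,\mathbf 1\{Z^j_{M_j}=x_{M_j}\}\,h_c(M_j,x_{M_j}),$$
and vote for a maximizer. This defines a base classifier on the views $(M^*,x_{M^*})$, because the draws can be resampled from their conditional law given $M^*$.

By ignorability, $\mathbb P[M_j=M,\ Z^j_M=x_M]=2^{-|M|}p(M\mid x)$ for every set $M$. Hence
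$$\mathbb E\,\hat a_c=a_c(x),\qquad\sum_c\mathrm{Var}(\hat a_c)\le2^k/J .$$
By step I, a wrong vote requires $\sum_c(\hat a_c-a_c(x))^2\ge2\varepsilon^2$. By Markov's inequality, this has probability at most $1/8$.

**III) The radius.** Each feature belongs to $M^*$ with probability at most $Jk/s$. If $|S|\le s/(16Jk)$, the new vote for $y$ that avoids $S$ is at least $7/8-1/16>3/4$.

Finally, $s\ge R/3$, $J\le2^{k+3}/\varepsilon^2$, $k\le2^k$ and $k\le4d/R$. Therefore
$$\frac s{16Jk}\ge\frac{\varepsilon^2R}{384}\,2^{-8d/R},$$
and (2) concludes the proof. $\square$

## D Proof of Theorem 5.1

*Sketch of proof.* We reveal the coordinates of $X$ in random order and follow an attacker who tries to keep the vote below $1/2+\varepsilon$. Our potential is the attacker's remaining budget times the gap between this threshold and the vote. For the set that maximizes the potential, no single coordinate carries much of the vote. Lemma A.2 then bounds the second moment of the potential's loss by a multiple of the potential itself, so the potential is unlikely to vanish.

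**I) The potential.** By ignorability, $p(M\mid x)h_y(M,x_M)$ depends only on $(M,x_M)$. Thus $F_y(\cdot\,;S)$ is a nonnegative combination of indicators of subcubes, and it is at most $1$ everywhere.

Reveal the coordinates of $X$ in an independent, uniformly random order. Let $\mathbb E_t$ denote expectation given the first $t$ indices and their values. The conditional law of $X$ is a product measure. Define
$$\Psi_t=\max_{|S|\le r}\ (r+1-|S|)\Big(\tfrac12+\varepsilon-\mathbb E_tF_y(X;S)\Big).$$
Taking $S=\emptyset$ shows that $\Psi_0\ge\varepsilon r$. If $X$ is $(r,\varepsilon)$-certified with label $y$, then $\Psi_d<0$ by (2).

**II) The loss in one step.** Suppose $t<d$ and $\Psi_t>1$. Let $S$ attain the maximum, and write
$$B=r+1-|S|,\qquad\gamma=\tfrac12+\varepsilon-\mathbb E_tF_y(X;S),\qquad\Psi_t=B\gamma .$$
Then $0<\gamma\le1$ and $B\ge2$, so one more coordinate can be added to $S$. Use the notation of Appendix A.2 for $G=F_y(\cdot\,;S)$ and the current conditional law of $X$.

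Let $i\notin S$ be an unrevealed coordinate. Adding $i$ to $S$ lowers the expected vote by $\pi_i$. Maximality of $S$ gives $(B-1)(\gamma+\pi_i)\le B\gamma$. With $\lambda_i=(\gamma+\pi_i)/B$, this implies
$$\pi_i\le\lambda_i\le2\gamma/B . \tag{9}$$
Suppose $i$ is revealed next. Keeping $S$ gives the value $B(\gamma+\pi_i-u_i(X_i))$. Switching to $S\cup\{i\}$ gives $(B-1)(\gamma+\pi_i)$, because $F_y(\cdot\,;S\cup\{i\})$ does not depend on coordinate $i$. Taking the better of the two choices,
$$\Psi_t-\Psi_{t+1}\le\xi_i:=B\big(\min(u_i(X_i),\lambda_i)-\pi_i\big).$$
By (9) and Lemma A.2,
$$\xi_i\le B(\lambda_i-\pi_i)\le\gamma\le1,\qquad\mathbb E_t\,\xi_i\le0,\qquad\mathbb E_t\,\xi_i^2\le2B^2\lambda_i\,\mathrm{Ent}_i\le4\Psi_t\,\mathrm{Ent}_i .$$
For an unrevealed $i\in S$, the function $G$ does not depend on coordinate $i$, so we may take $\xi_i=0$.

The next index is uniform among the $d-t$ unrevealed coordinates, and $\sum_i\mathrm{Ent}_i\le1/e$. We also have $4/e\le3/2$, and $e^z\le1+z+z^2$ for $z\le1$. For every $\theta\in[0,1]$, it follows that
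$$\mathbb E_t\,e^{-\theta\Psi_{t+1}}\le e^{-\theta\Psi_t}\Big(1+\frac{3\theta^2\Psi_t}{2(d-t)}\Big)\le\exp\Big(-\Psi_t\Big(\theta-\frac{3\theta^2}{2(d-t)}\Big)\Big). \tag{10}$$

**III) Conclusion.** Set $\theta_d=1/3$ and, going backwards,
$$\frac1{\theta_t}=\frac1{\theta_{t+1}}+\frac3{d-t}.$$
Then $\theta_t\le1/3$ for all $t$, and $1/\theta_0\le6+3\ln d$.

Whenever $0\le c\theta\le1/2$, we have $\theta-c\theta^2\ge\theta/(1+2c\theta)$. Apply this with $c=3/(2(d-t))$ and $\theta=\theta_{t+1}$. On the event $\Psi_t>1$, inequality (10) gives
$$\mathbb E_t\,e^{-\theta_{t+1}\Psi_{t+1}}\le e^{-\theta_t\Psi_t}.$$
So $e^{-\theta_t\Psi_t}$, stopped at the first time that $\Psi_t\le1$, is a nonnegative supermartingale.

If $X$ is certified with label $y$, this time is at most $d$, and the stopped value is at least $e^{-1/3}$. Markov's inequality yields
$$\mathbb P\big[X\text{ is }(r,\varepsilon)\text{-certified with label }y\big]\le e^{1/3}e^{-\theta_0\Psi_0}\le2\exp\Big(-\frac{\varepsilon r}{6+3\ln d}\Big).\qquad\square$$
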